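# Fair Facility Location with Hard Capacities via Faithful Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Can facilities be placed so that no demographic group travels far, when no facility may exceed its capacity? Abbasi, Bhaskara and Venkatasubramanian gave a constant-factor approximation for this problem when all capacities are equal and may be exceeded by a factor $1+\epsilon$. They left hard and non-uniform capacities open, because no known rounding was *faithful*, meaning that it preserves the cost of each individual client.

We give such a rounding. Any mixture of feasible solutions can be replaced by one set of facilities and a fractional assignment that respects all capacities exactly. The opening cost and the cost of every client grow by constant factors. This yields a deterministic constant-factor approximation for fair facility location with splittable demand, arbitrary hard capacities and any number of groups.

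For indivisible clients we obtain an absolute constant for every fixed number $m$ of groups, and show that this is impossible for unbounded $m$ unless P = NP. If each facility may take six extra clients, the best polynomial-time ratio is $\Theta(\log m)$.

## 1 Introduction

A placement of polling stations can be good on average and still serve one community badly. Abbasi, Bhaskara and Venkatasubramanian [1] therefore proposed to judge a solution by its worst-off group. Their *fair facility location* problem minimizes the opening cost per client plus the largest average distance travelled by a group. Since a crowded station serves its voters poorly, they also limited the number of clients at each facility.

Their algorithms rest on faithful rounding. If every client pays at most a constant times its fractional cost, then so does every group. With this idea they handled a uniform capacity that may be violated by a factor $1+\epsilon$. They asked whether capacities can be enforced exactly, and whether they can vary between locations.

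To see the difficulty, consider a row of full polling stations, with one extra voter at the left end and a free place at the right end. That voter can travel the whole way, or one voter from each station can move one step. Algorithms for total distance exchange these two options freely, using the triangle inequality. A fair algorithm cannot, because different groups pay in the two cases.

### 1.1 Our contributions

Our main result is a faithful rounding for arbitrary hard capacities and opening costs (Theorem 4). It opens facilities integrally and assigns clients fractionally. Equivalently, it outputs fixed facilities and a lottery over assignments, each of which respects every capacity. It gives a constant-factor approximation for the maximum of any list of nonnegative linear functions of the client costs.

Our second contribution concerns integral assignments, which is how the problem is posed in [1]. With one group, fractional and integral assignments are equivalent. With many groups they are not, as the table shows. Here $U_v$ is the capacity of facility $v$ and $|I|$ is the input size.

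| Assignment | Load allowed | Approximation ratio | Where |
|---|---|---|---|
| fractional | $U_v$ | $200$ | Theorem 9 |
| integral | $U_v$ | $200$, ignoring the distances of at most $600$ clients per group | Theorem 11 |
| integral | $U_v$ | $202$, in randomized time $\lvert I\rvert^{O(m)}$ | Theorem 14 |
| integral | $\lceil(1+\epsilon)U_v\rceil$ | $O(1/\epsilon)$ | Corollary 15 |
| integral | $U_v+6$ | $O(\log 2m)$ | Theorem 16 |
| integral | $U+\sqrt U$, uniform $U$ | NP-hard to achieve $c\ln m$ | Theorem 17 |

We have not optimized the constants.

### 1.2 Related Work

The min-max group objective was proposed for clustering in [1] and independently by Ghadiri et al. [11]. For uncapacitated $k$-median, Makarychev and Vakilian [16] gave an $O(\log m/\log\log m)$-approximation, matching the hardness result of Bhattacharya et al. [6]. For uncapacitated facility location, the rounding of Shmoys et al. [20] is faithful and gives ratio 4 [1]. Gupta et al. [13] studied other norms of the group costs. Dabas et al. [8] studied individual service radii, and list capacities as an open direction.

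In a separate line of work, Pál et al. [18] gave the first constant factor for total distance under non-uniform hard capacities, and Bansal et al. [4] obtained ratio 5. An et al. [2] found the first LP-based constant, which Kao [14] improved. Dai and Li [9] recently gave new inequalities for capacitated $k$-median. These results bound the sum of the client costs. The reweighting argument of [1] does not transfer them to groups, since they need a client's weight in the objective to be proportional to the capacity it uses. To our knowledge, no constant factor was known for the fair objective with exact capacities, even for splittable demand.

We borrow several techniques. The round-or-cut framework and the split between large and small opening values follow [7, 2]. Lemma 5 is in the spirit of quasi-uniform sampling [21]. Lemma 12 combines the cycle breaking of Arora et al. [3] with the Beck–Fiala theorem [5]. Theorem 16 combines greedy covering [22] with multiplicative weights. The main new ingredients are Lemmas 7 and 8.

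## 2 Fair Facility Location with Capacities

Let $X$ be a set of $n$ clients and $\mathcal L$ a set of locations in a metric space with distance $d$. Points may coincide. Location $v$ has an opening cost $f_v\ge0$ and a positive integer capacity $U_v$. For a vector $y$ and a set $A$ we write $y(A)=\sum_{v\in A}y_v$. All data are rational, and $U(\mathcal L)\ge n$.

**Definition 1 (Solutions).** An *assignment* to $S\subseteq\mathcal L$ is a matrix $z\ge0$, supported on $X\times S$, with $\sum_v z_{uv}=1$ for every client $u$ and $\sum_u z_{uv}\le U_v$ for every $v$. The pair $(S,z)$ is a *solution*. The cost of client $u$ is $\mathrm{cost}_u(z)=\sum_v d(u,v)z_{uv}$.

By integrality of flows, every assignment to $S$ is a convex combination of integral assignments to $S$. This is the lottery mentioned above.

**Definition 2 (Fair facility location [1]).** Given a partition of $X$ into groups $X_1,\dots,X_m$, minimize
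$$\frac{f(S)}n+\Phi(\mathrm{cost}(z)),\qquad\text{where}\quad \Phi(R)=\max_i\frac1{|X_i|}\sum_{u\in X_i}R_u .$$
We write $\mathrm{Opt}$ for the optimum, and $\mathrm{Opt}_{\rm int}\ge\mathrm{Opt}$ for the optimum over integral $z$.

### 2.1 Faithful rounding under hard capacities

The natural LP has an unbounded integrality gap under hard capacities [2], so some of its points cannot be rounded. We allow the rounding to reject such a point, provided that it supplies a separating inequality. Let
$$\mathcal P=\mathrm{conv}\{(\mathbf 1_S,R):\ (S,z)\text{ is a solution and }R\ge\mathrm{cost}(z)\}.$$

**Definition 3 (Faithful rounding).** An *$(\alpha,\beta)$-faithful rounding* takes $y\in[0,1]^{\mathcal L}$ and $R\in\mathbb Q_{\ge0}^X$, and returns one of the following:

1. a solution $(S,z)$ with $f(S)\le\alpha\sum_v f_vy_v$ and $\mathrm{cost}_u(z)\le\beta R_u$ for every client $u$;
2. a linear inequality that holds on $\mathcal P$ and fails at $(y,R)$.

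In particular, every point of $\mathcal P$ is rounded.

We cannot require $z$ to be integral in this definition. Put $n$ clients at a facility of capacity $n-1$, with a second facility at distance 1. The vector $R_u=1/n$ is attainable in $\mathcal P$, but every integral assignment makes some client pay 1.

## 3 Approximation algorithms via faithful rounding

**Theorem 4.** *There is a deterministic polynomial-time $(197,28)$-faithful rounding.*

Call a facility *heavy* if $y_v\ge1/17$ and *light* otherwise. Let $H$ and $V$ be the sets of heavy and light facilities. We refer to $y(A)$ as the *mass* of $A$.

> **Algorithm 1: Faithful-Rounding$(y,R)$**
> 1. Compute the set $N\subseteq V$ of Lemma 6, and let $S=H\cup N$.
> 2. If $U(S)<n$, return inequality (2).
> 3. Solve an LP to find an assignment $z$ to $S$ with $\mathrm{cost}(z)\le28R$.
> 4. If one exists, return $(S,z)$. Otherwise return inequality (5).

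### 3.1 Choosing the facilities

We give light facilities open *proxies*, so that every set of sufficient mass contains a facility whose proxy is nearby. At first we ignore how many facilities share a proxy. Let $F=\sum_{v\in V}f_vy_v$.

**Lemma 5.** *In polynomial time we can find $N_0\subseteq V$ with $f(N_0)\le180F$, and a partial map $\pi_0:V\to N_0$ with $U_{\pi_0(v)}\ge U_v$, such that the following holds. Every $A\subseteq V$ with $y(A)\ge1/30$ contains a $v$ for which $\pi_0(v)$ is defined and $d(v,\pi_0(v))\le\mathrm{diam}(A)$.*

*Proof.* We work in rounds $j=0,1,\dots$ with thresholds $\eta_j=2^{-j}/60$, starting from $V_0=\{v\in V:y_v>0\}$. For $v\in V_j$, let $\rho_j(v)$ be the least $\rho\ge0$ for which
$$\{s\in V_j:\ U_s\ge U_v,\ d(v,s)\le\rho\}$$
has mass at least $\eta_j$, and call this set $T_j(v)$. If there is no such $\rho$, put $\rho_j(v)=\infty$.

Round $j$ selects a set $Q_j\subseteq V_j$. A facility $v$ with $\rho_j(v)=\infty$ leaves the process with $\pi_0(v)$ undefined. If $T_j(v)$ meets $Q_j$, then $v$ leaves with $\pi_0(v)$ chosen in $T_j(v)\cap Q_j$. The remaining facilities form $V_{j+1}$. Writing $F_j=\sum_{v\in V_j}f_vy_v$, we choose $Q_j$ so that
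$$f(Q_j)+\frac{3F_{j+1}}{\eta_{j+1}}\le\frac{3F_j}{\eta_j}.\tag{1}$$

To see that this is possible, include each $s\in V_j$ independently with probability $\min\{1,3y_s/(2\eta_j)\}$. Each $T_j(v)$ is missed with probability at most $e^{-3/2}<1/4$. So each term on the left of (1) has expectation at most $3F_j/(2\eta_j)$. The method of conditional expectations finds such a $Q_j$ deterministically.

Once $\eta_j\le\min_{v\in V_0}y_v$, we have $Q_j=V_j$ and the process ends. This takes polynomially many rounds. For $N_0=\bigcup_jQ_j$, summing (1) gives $f(N_0)\le3F/\eta_0=180F$.

Now suppose $A$ contains no $v$ as required. Let $A_j$ consist of its members that leave in round $j$. Each $v\in A_j$ has $\rho_j(v)>\mathrm{diam}(A)$. If $A_j$ is nonempty, take $v\in A_j$ of least capacity. Every member of $A_j$ lies in $V_j$, has capacity at least $U_v$, and is within $\mathrm{diam}(A)$ of $v$. Hence $y(A_j)<\eta_j$. Summing over the rounds gives $y(A)<1/30$. ∎

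Next we relieve the proxies that are shared too widely.

**Lemma 6.** *In polynomial time we can find $N\subseteq V$ and a partial map $\pi:V\to N$ such that:*

*(a) $f(N)\le197F$;*

*(b) every $A\subseteq V$ with $y(A)\ge1/30$ contains a $v$ for which $\pi(v)$ is defined and $d(v,\pi(v))\le2\,\mathrm{diam}(A)$;*

*(c) $\sum_{v:\pi(v)=s}y_vU_v\le\frac8{17}U_s$ for every $s\in N$.*

*Proof.* For each $s\in N_0$ and integer $h\ge0$, list the facilities $v$ with $\pi_0(v)=s$ and $2^{-h-1}U_s<U_v\le2^{-h}U_s$, in nondecreasing distance from $s$. Cut the list into consecutive blocks, closing a block as soon as its mass reaches $1/17$. Every block has mass below $2/17$.

The first block gets proxy $s$. Each later block gets as its proxy the cheapest facility of the preceding block. Let $N$ consist of $N_0$ and the new proxies.

A new proxy costs at most $17\sum f_vy_v$, with the sum taken over the block that contains it. The blocks are disjoint, so (a) follows. By the ordering and the triangle inequality, $d(v,\pi(v))\le2d(v,\pi_0(v))$, which gives (b).

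For (c), the first blocks assigned to $s$ contribute at most $\sum_h\frac2{17}2^{-h}U_s\le\frac4{17}U_s$. In addition, $s$ lies in at most one block, so it is the proxy of at most one later block. The capacities in that block are below $2U_s$, so it contributes at most $\frac4{17}U_s$. ∎

Thus $S=H\cup N$ satisfies $f(S)\le197\sum_vf_vy_v$.

### 3.2 Assigning the clients

It remains to produce a separating inequality whenever the algorithm finds no assignment. We write $(y',R')$ for the variables of the inequality.

*Insufficient capacity.* Suppose $U(S)<n$, and let $D=n-U(H)>U(N)$. Let $W$ be the set of light facilities without a proxy. Every solution either opens a facility of $W$ or opens capacity at least $D$ in $V\setminus W$. So
$$D\,y'(W)+\sum_{v\in V\setminus W}U_vy'_v\ \ge\ D\tag{2}$$
holds on $\mathcal P$. Lemma 6(b) gives $y(W)<1/30$. By Lemma 6(c), the left side at $y$ is at most $D/30+\frac8{17}U(N)<D$.

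*Prices.* From now on suppose that $U(S)\ge n$ and that step 3 fails. By LP duality we can compute weights $w\ge0$ on the clients such that, for $c_{uv}=w_ud(u,v)$,
$$\Gamma:=\min_{z\text{ assignment to }S}\ \sum_{u,v}c_{uv}z_{uv}\ >\ 28\sum_uw_uR_u.\tag{3}$$
Fix a minimizer $z$, and put $\Gamma_u=\sum_vc_{uv}z_{uv}$. An optimal dual solution of this transportation problem gives prices $p(x)\ge0$ for $x\in X\cup S$ with
$$p(u)\le p(v)+c_{uv}\quad(u\in X,\ v\in S),\qquad\text{with equality if }z_{uv}>0.\tag{4}$$
Moreover, $p(v)>0$ only if $z$ fills $v$ to capacity.

Build a directed graph whose nodes are $X$, $S$, and a sink $\hat v$ for every $v\in V$. The sink $\hat v$ is located at $v$, and is a separate node even when $v\in N$. The following arcs all have length $c_{uv}$:

- $u\to v$, for all $u\in X$ and $v\in S$;
- $u\to\hat v$, for all $u\in X$ and $v\in V$;
- $v\to u$, whenever $z_{uv}>0$.

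Let $\ell$ be the shortest-path distance, which may be infinite. By (4), $p(x)\le p(x')+\ell(x,x')$ for all $x,x'\in X\cup S$.

For $v\in V$, set $b_v=2p(\pi(v))$ if $v$ has a proxy, and $b_v=0$ otherwise. For $x\in X\cup S$ define
$$A_x=\{v\in V:\ b_v+14\,\ell(x,\hat v)<p(x)\}.$$
Informally, these are the light facilities that would undercut the price of $x$ if they were opened at price $b_v$.

The costs $c_{uv}$ are not metric. Even so, the next lemma shows that $A_x$ has little mass, by measuring all distances with the weight of a single client.

**Lemma 7.** *For every $x\in X\cup S$ we have $y(A_x)<1/30$.*

*Proof.* Suppose not. Let $r=p(x)/14$, and let $Z$ be the set of nodes $x'$ with $\ell(x,x')<r$. It contains $\hat v$ for every $v\in A_x$. Sinks are entered only from clients, so $Z$ contains a client. Let $u$ be a client of least weight in $Z$.

A shortest path from $x$ to a node of $Z$ stays inside $Z$. Each of its arcs has a client of $Z$ as an endpoint, so the arc's length is at least $w_u$ times its metric length. By the triangle inequality,
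$$w_u\,d(x,x')\le\ell(x,x')<r\qquad\text{for all }x'\in Z.$$
Hence $w_u\,\mathrm{diam}(A_x)\le2r$. By Lemma 6(b), some $v\in A_x$ has a proxy with $w_ud(v,\pi(v))\le4r$. Therefore
$$c_{u,\pi(v)}\le w_u\big(d(u,x)+d(x,v)+d(v,\pi(v))\big)\le6r.$$
Now (4) gives $p(\pi(v))\ge p(u)-6r\ge p(x)-7r=p(x)/2$. Thus $b_v\ge p(x)$, which contradicts $v\in A_x$. ∎

**Lemma 8.** *Every $(y',R')\in\mathcal P$ satisfies*
$$14\sum_{u}w_uR'_u+\sum_{v\in V}U_vb_vy'_v\ \ge\ \sum_{u}\Gamma_u\big(1-15\,y'(A_u)\big)+\sum_{s\in N}U_s\,p(s)\big(1-y'(A_s)\big).\tag{5}$$

*Proof.* The inequality is linear and $w\ge0$. So it suffices to take $y'=\mathbf 1_{S'}$ and $R'=\mathrm{cost}(z')$ for a solution $(S',z')$. Let $T=S'\cap V$. For $x\in X\cup S$ define a lowered price
$$q(x)=\min\Big\{p(x),\ \min_{v\in T}\big(b_v+14\,\ell(x,\hat v)\big)\Big\}.$$
The definition and (4) give three properties.

1. We have $0\le q\le p$, and $q(x)=p(x)$ if $A_x\cap T=\emptyset$.
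2. For an arc $x\to x'$ of length $c$ inside $X\cup S$, we have $q(x)\le q(x')+14c$.
3. For $u\in X$ and $v\in T$, we have $q(u)\le b_v+14c_{uv}$.

Every facility of $S'$ lies in $H\subseteq S$ or in $T$. Average properties 2 and 3 according to $z'$, and use the capacity constraints:
$$\sum_uq(u)\le14\sum_uw_uR'_u+\sum_{v\in H}U_vq(v)+\sum_{v\in T}U_vb_v.$$
On the other hand, $q$ vanishes at every facility of $S$ that $z$ does not fill. Hence
$$\sum_uq(u)=\sum_{u,v}z_{uv}\big(q(u)-q(v)\big)+\sum_{v\in H}U_vq(v)+\sum_{s\in N}U_sq(s).$$
Comparing the two displays, the heavy facilities cancel. The left side of (5) is therefore at least
$$\sum_{u,v}z_{uv}\big(q(u)-q(v)\big)+\sum_{s\in N}U_sq(s).$$

Suppose $z_{uv}>0$. If $A_u\cap T=\emptyset$, then $q(u)-q(v)\ge p(u)-p(v)=c_{uv}$. In every case, the arc $v\to u$ gives $q(u)-q(v)\ge-14c_{uv}$. So $q(u)-q(v)\ge c_{uv}(1-15|A_u\cap T|)$. Property 1 also gives $q(s)\ge p(s)(1-|A_s\cap T|)$. Since $|A_x\cap T|=y'(A_x)$, this proves (5). ∎

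*Proof of Theorem 4.* We have bounded $f(S)$ and dealt with step 2. It remains to show that (5) fails at $(y,R)$. Let $\Pi=\sum_{s\in N}U_sp(s)\ge0$. By Lemma 7, the right side of (5) is at least $\Gamma/2+\frac{29}{30}\Pi$. By (3) and Lemma 6(c), the left side is less than $\Gamma/2+\frac{16}{17}\Pi$. As $\frac{16}{17}<\frac{29}{30}$, the inequality fails. All its coefficients are computed by linear programming and shortest paths. ∎

### 3.3 From rounding to approximation

**Theorem 9.** *There is a deterministic polynomial-time $200$-approximation for fair facility location with arbitrary hard capacities and fractional assignments. More strongly, its output satisfies*
$$\frac{f(S)}n+7\,\Phi(\mathrm{cost}(z))\le200\cdot\mathrm{Opt}.\tag{6}$$
*The same holds when $\Phi$ is the maximum of any given list of linear forms with nonnegative coefficients.*

*Proof.* Let $\Delta$ be the largest distance. For $\lambda\ge0$ put
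$$K_\lambda=\Big\{(y,R)\in[0,1]^{\mathcal L}\times[0,\Delta]^X:\ \tfrac1n\textstyle\sum_vf_vy_v+\Phi(R)\le\lambda\Big\}.$$
The polytope $\mathcal P\cap K_\lambda$ is described by inequalities of polynomial encoding length, and it is nonempty when $\lambda\ge\mathrm{Opt}$. Given a separation oracle for such a polytope, the ellipsoid method finds a point of it or reports emptiness in polynomial time [12].

Answer a query outside $K_\lambda$ with a violated constraint. Answer a query inside $K_\lambda$ with Algorithm 1, and stop if it returns a solution. Until we stop, all answers are correct separations, and Algorithm 1 must round any point of $\mathcal P\cap K_\lambda$. So for $\lambda\ge\mathrm{Opt}$ some point of $K_\lambda$ is rounded. Since $7\cdot28\le197$, the left side of (6) is then at most $197\lambda$.

The number $\mathrm{Opt}$ has polynomial encoding length. Trying $\lambda=0$ and polynomially many powers of $1.01$ includes a value in $[\mathrm{Opt},1.01\,\mathrm{Opt}]$. We return the solution that minimizes the left side of (6). ∎

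**Remark 10 (Other objectives).** Theorem 9 covers overlapping groups, and group costs divided by given benchmarks as in the RelError objective of [1]. It also applies to fair $k$-median. Set $f\equiv1$, and use the constraints $y(\mathcal L)\le k$ and $\Phi(R)\le\lambda$ in $K_\lambda$. This gives ratio $29$ with $197k$ centers, fractional assignments and exact capacities.

## 4 Indivisible Clients

We now require $z$ to be integral. The groups are disjoint and $\Phi$ is as in Definition 2. We use the Beck–Fiala theorem [5] in the following form: *given rational vectors of $\ell_1$-norm at most $t$, one can find signs in polynomial time so that their signed sum has $\ell_\infty$-norm at most $2t$.*

### 4.1 Exact capacities

**Theorem 11.** *In deterministic polynomial time we can find an integral solution, and mark at most $600$ clients in each group, so that the objective is at most $200\cdot\mathrm{Opt}$ when the distances of marked clients are counted as zero. Every unmarked client of $X_i$ travels at most $|X_i|\cdot\mathrm{Opt}$.*

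Marked clients are also served within the capacities. So the full objective is at most $200\cdot\mathrm{Opt}+600\Delta/\min_i|X_i|$, where $\Delta$ is the largest distance. The proof needs a rounding lemma for assignments.

**Lemma 12.** *Let $z$ be an assignment to $S$, and let $c_{uv}\in[0,1]$ be arbitrary costs. Write $c_i(z)=\sum_{u\in X_i}\sum_vc_{uv}z_{uv}$. In polynomial time we can find an integral assignment $\bar z$ to $S$ with $c_i(\bar z)\le2c_i(z)+400$ for all $i$.*

*Proof.* Add a dummy facility with unlimited capacity and cost 1 for every client. Take the least $J\ge1$ with $2^J\ge n|S|$. Round all entries down to multiples of $2^{-J}$ and send the remainder to the dummy. This raises each $c_i$ by at most 1.

For $j=J,\dots,1$, we turn multiples of $\delta=2^{-j}$ into multiples of $2\delta$ as follows. Let $K=5j^2$.

*Links.* Each client has an even number of entries that are odd multiples of $\delta$. Pair them up. A pair $z_{uv},z_{uv'}$ is a *link* between $v$ and $v'$, of weight $|c_{uv}-c_{uv'}|\le1$. If $t_i$ is the total weight of the links of group $i$, then $\delta t_i\le c_i(z)$. At each facility, pair up the incident links, leaving at most one unpaired. This arranges the links into open and closed trails.

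*Cuts.* Divide each trail into consecutive windows of weight in $[K,K+1)$ and a remainder of weight below $K$. We select one link in each window. Selecting fractionally, in proportion to weight, uses at most $t_i/K$ links of group $i$. By integrality of flows, there is a selection that uses at most $t_i/K+1$ links of each group $i$.

*Cut* every selected link: subtract $\delta$ from both its entries and send $2\delta$ of its client to the dummy. The uncut links form subtrails, which we call pieces. A piece meets at most two windows and the remainder, so its weight is at most $3K+2$.

*Orientation.* Orient each piece in one of its two directions. For a link oriented from $v$ to $v'$, move $\delta$ of its client from $v$ to $v'$. A piece changes the vector $(c_1,\dots,c_m)$ by a vector of $\ell_1$-norm at most $(3K+2)\delta$, whose sign depends on the direction. By Beck–Fiala, we can choose the directions so that each $c_i$ changes by at most $(6K+4)\delta$.

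All entries are now nonnegative multiples of $2\delta$. Two links paired at a real facility do not increase its load: their effects cancel unless one of them is cut, and a cut link contributes $-\delta$. An unpaired link adds at most $\delta$. In that case the old load was an odd multiple of $\delta$, and hence at most $U_v-\delta$. So the capacities still hold.

The new value of $c_i$ is at most $(1+2/K)\,c_i+(6K+6)\delta$. We have
$$\prod_{j\ge1}\Big(1+\frac2{5j^2}\Big)\le e^{\pi^2/15}<2,\qquad\sum_{j\ge1}(30j^2+6)2^{-j}=186.$$
The final value is therefore at most $2(c_i(z)+187)$. Finally, since $U(S)\ge n$, the clients at the dummy can be moved to free places in $S$. This does not increase their costs. ∎

*Proof of Theorem 11.* Take $(S,z)$ from Theorem 9 and let $T_i=\sum_{u\in X_i}\mathrm{cost}_u(z)$. For $u\in X_i$ set $c_{uv}=\min\{1,100\,d(u,v)/T_i\}$. If $T_i=0$, let $c_{uv}$ be 0 when $d(u,v)=0$ and 1 otherwise.

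Then $c_i(z)\le100$, so Lemma 12 gives an integral $\bar z$ with $c_i(\bar z)\le600$. Mark the clients that are assigned at cost $c_{uv}=1$. There are at most 600 in each group. The unmarked clients of $X_i$ travel at most $T_i/100$ each, and at most $6T_i$ in total. Both claims now follow from (6). ∎

To serve the marked clients well, we open further facilities. A *partial assignment* is defined like an assignment, but with $\sum_vz_{uv}\le1$. Its *deficiency* is $n-\sum_{u,v}z_{uv}$. Removing the marked clients from the solution of Theorem 11 gives an integral partial assignment $z^0$ to a set $S^0$, with deficiency at most $600m$.

**Lemma 13.** *Let $z$ be a partial assignment to $S$ with deficiency $D$, and let $(S^\ast,z^\ast)$ be a solution. There are matrices $\zeta^v$ and numbers $\delta_v\ge0$, for $v\in S^\ast$, such that:*

*(a) $\sum_v\delta_v=D$, and the positive parts satisfy $\sum_v(\zeta^v)^+\le z^\ast$;*

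*(b) for each $T\subseteq S^\ast$, the matrix $z+\sum_{v\in T}\zeta^v$ is a partial assignment to $S\cup T$ with deficiency $D-\sum_{v\in T}\delta_v$.*

*If $z$ and $z^\ast$ are integral, so are all $\zeta^v$ and $\delta_v$.*

*Proof.* View $z$ and $z^\ast$ as flows from a source through clients and facilities to a sink. Decompose $z^\ast-z$, without cancellation on any arc, into cycles and simple source–sink paths of total value $D$. The decomposition can be taken integral if the flows are.

Each path changes the load of its last facility only. That load increases, so the facility is in $S^\ast$. Let $\zeta^v$ be the sum of the paths whose last facility is $v$, and let $\delta_v$ be their value. Adding any collection of the paths to $z$ keeps the flow on every arc between its values in $z$ and $z^\ast$. Both claims follow. ∎

**Theorem 14.** *There is a randomized algorithm, running in time $|I|^{O(m)}$, that with high probability finds an integral solution of value at most $202\cdot\mathrm{Opt}_{\rm int}$.*

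*Proof.* Apply Lemma 13 to $z^0$ and an optimal integral solution $(S^\ast,z^\ast)$, and let $T=\{v:\delta_v>0\}$. Then $|T|\le600m$. The set $S^0\cup T$ has an integral assignment bounded entrywise by $z^0+z^\ast$, and this solution has value at most $201\cdot\mathrm{Opt}_{\rm int}$.

Enumerate all sets $T$ of at most $600m$ facilities with $U(S^0\cup T)\ge n$. Split each facility into $\min\{U_v,n\}$ places and add zero-cost dummy clients. Finding the best assignment is now a perfect matching problem with $m$ linear objectives. Their maximum can be approximated within $1+\epsilon$ in randomized time $(|I|/\epsilon)^{O(m)}$, by scaling and a reduction to exact matching [19, 17]. Take $\epsilon=1/201$ and return the best solution found. ∎

### 4.2 Allowing a small overload

Filtering [15] extends the guarantee of [1] to non-uniform capacities.

**Corollary 15.** *For $\epsilon\in(0,1]$, in polynomial time we can find facilities and an integral assignment with loads at most $\lceil(1+\epsilon)U_v\rceil$ and value $O(1/\epsilon)\cdot\mathrm{Opt}$.*

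*Proof.* Take $(S,z)$ from Theorem 9. Delete the entries with $d(u,v)>(1+1/\epsilon)\,\mathrm{cost}_u(z)$. By Markov's inequality, each client keeps at least a $1/(1+\epsilon)$ fraction of its assignment. After rescaling, the loads are at most $(1+\epsilon)U_v$. By integrality of flows, there is an integral assignment on the remaining pairs with the stated loads. ∎

If the overload is only additive, we lose a logarithm.

**Theorem 16.** *In deterministic polynomial time we can find facilities and an integral assignment with loads at most $U_v+6$ and value $O(\log2m)\cdot\mathrm{Opt}_{\rm int}$.*

*Proof.* If $\mathrm{Opt}_{\rm int}=0$, Theorem 9 and integrality of flows suffice. Otherwise, by trying powers of two, assume we know $\lambda\in[\mathrm{Opt}_{\rm int},2\,\mathrm{Opt}_{\rm int}]$. Put $\tilde f_v=f_v/(n\lambda)$, and put $c_{uv}=d(u,v)/(\lambda|X_i|)$ for $u\in X_i$. Define $c_i(\cdot)$ as in Lemma 12. Call a pair $(u,v)$ *short* if $c_{uv}\le1$. Both $z^0$ and an optimal integral solution use only short pairs.

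*Greedy steps.* Start from $(S,z)=(S^0,z^0)$ with counters $C_i=0$. Take the least $J$ with $2^J\ge8n|\mathcal L|^2$. While the deficiency $D$ of $z$ exceeds $1/2$, let $\mu_i=2^{\lfloor C_i\rfloor}/\sum_k2^{\lfloor C_k\rfloor}$. Find a facility $v$, a partial assignment $z'$ to $S\cup\{v\}$ with deficiency $D-\delta$, and a matrix $h\ge(z'-z)^+$ supported on short pairs, such that
$$\delta\ge\frac D{2|\mathcal L|},\qquad c_i(h)\le1\ \text{ for all }i,\qquad\tilde f_v+\sum_i\mu_ic_i(h)\le\frac{2\delta}D.\tag{7}$$
For fixed $v$ this is a linear program.

It is feasible for some $v$. Apply Lemma 13 with the optimal integral solution, and let $h^v=(\zeta^v)^+$. Then $c_i(h^v)\le1$ for all $i$, and
$$\sum_{v\in S^\ast}\Big(\tilde f_v+\sum_i\mu_ic_i(h^v)\Big)\le1.$$
The facilities with $\delta_v\ge D/(2|\mathcal L|)$ have $\sum\delta_v\ge D/2$, so one of them satisfies (7).

Add $v$ to $S$ and add $c_i(h)$ to $C_i$. Replace $z$ by $z'$ rounded down to multiples of $2^{-J}$, which keeps the encoding lengths polynomial. By the choice of $J$, the deficiency falls by at least $\delta/2$.

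*Cost of the steps.* The deficiency starts at most $600m$ and exceeds $1/2$ before the last step. So the sum $\sigma$ of the ratios $\delta/D$ over all steps is at most $2\ln(1200m)+1$. There are at most $2|\mathcal L|\sigma$ steps, and they add at most $2\sigma\lambda$ to $f(S)/n$.

Since $2^x\le1+x$ on $[0,1]$, a step multiplies $\sum_i2^{C_i}$ by at most $1+2\sum_i\mu_ic_i(h)\le1+4\delta/D$. At the end, $2^{C_i}\le me^{4\sigma}$. Therefore $c_i(z)\le c_i(z^0)+C_i=O(\log2m)$.

*Rounding.* Send the unassigned fraction of each client to the cheapest facility it already uses. This at most doubles each $c_i$ and adds at most $1/2$ to any load.

For $j=J,\dots,1$, form links as in Lemma 12, but cut none and orient each link separately. A link changes the joint vector of loads and group costs by a vector of $\ell_1$-norm at most $3\cdot2^{-j}$, because all pairs in use are short. By Beck–Fiala, we can make every coordinate change by at most $6\cdot2^{-j}$.

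The total change is below 6. The final loads are integers below $U_v+6.5$, and each $c_i$ remains $O(\log2m)$. ∎

### 4.3 The logarithm is necessary

**Theorem 17.** *There is a constant $c>0$ for which the following holds unless P = NP. No polynomial-time algorithm always finds facilities and an integral assignment of value at most $c\ln m\cdot\mathrm{Opt}_{\rm int}$, for $m$ sufficiently large. This holds even if all capacities equal $U$ and the algorithm may use loads up to $U+\sqrt U$.*

*Proof.* For some constant $c'>0$, it is NP-hard to approximate Set Cover within $c'\ln\nu$, where $\nu$ is the instance size [10]. We may take $\nu$ to bound the numbers of elements, sets and element–set incidences. By trying all values, assume we know the optimum cover size $t$. Put
$$K=\nu+1,\quad L=K^2,\quad M=\nu(L+2),\quad E=4M^2\nu,\quad U=\nu E.$$
Note that $M\sqrt U=E/2$. The instance has three kinds of points.

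- Each element $e$ is a point with a free facility and $U+E=KE$ clients. These clients form one group.
- Each set $Q$ is a point with no clients and a facility of cost $n/t$.
- For each incidence $e\in Q$ there is a path $e,x_1,\dots,x_L,Q$. Its first edge has length $K$ and the others have length 1. Each $x_j$ has a free facility and $U$ clients, each forming a group of its own.

Distances are shortest-path distances, truncated at $2L$. There are at most $M$ facilities, and $n$ and $m$ are polynomial in $\nu$.

Given a cover of size $t$, open its sets and all free facilities. For each element choose a path to a covering set, and move $E$ clients one edge forward from every point of that path except the last. A set receives at most $\nu E=U$ clients, and every other load is $U$. Every group has average distance at most 1, and the opening term is 1. So $\mathrm{Opt}_{\rm int}\le2$.

Conversely, consider an integral solution of value $\beta<K$ with loads at most $U+\sqrt U$. It opens at most $\beta t$ sets. Suppose that none of them contains some element $e$. Let $Z$ consist of $e$, the sets containing $e$, and the inner points of all paths that end at those sets. If $Z$ contains $r$ free facilities, then it contains $rU+E$ clients.

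A client at an inner point travels less than $K$. It cannot cross an edge of length $K$, so it is served inside $Z$. Every point outside $Z$ is at distance $2L$ from $e$. The clients at $e$ travel at most $\beta KE<LE$ in total, so fewer than $E/2$ of them leave $Z$.

Thus more than $rU+E/2\ge r(U+\sqrt U)$ clients are served by the $r$ free facilities of $Z$, a contradiction. So the opened sets form a cover.

An algorithm as in the statement achieves $\beta\le2c\ln m$. For small enough $c$ this is below both $K$ and $c'\ln\nu$, which implies P = NP. ∎

In these instances $\sqrt U\ge6$, so Theorem 16 is tight up to a constant factor.

## 5 Conclusion

Faithful rounding is possible under arbitrary hard capacities. As a result, fair facility location has a constant-factor approximation whenever demand can be split or assigned by lottery. For indivisible clients, the question of [1] about hard capacities has a positive answer for every fixed number of groups, and a negative answer in general unless P = NP.

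One gap remains. For indivisible clients, unbounded $m$ and no overload at all, our polynomial-time ratio is only $200m$. It follows by applying Theorem 9 to the sum of the group averages and then computing an integral minimum-cost assignment. We have not closed the gap between this bound and the $\Omega(\log m)$ of Theorem 17.
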